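# Exact second-order cone programming with rational data in polynomially many arithmetic operations and SAT queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality criteria that need no constraint qualification are known for linear second-order cone programming (SOCP). We study how much arithmetic it takes to decide optimality in this generality. For an arbitrary problem with rational data of bit length $\tau$, we decide feasibility, find the immobile indices, and test the optimality of a rational point. The algorithm is randomized and uses a SAT oracle. Its expected number of unit-cost arithmetic operations, bit operations and oracle calls is polynomial in the dimensions and in $\log\tau$. It follows that these tasks have algebraic computation trees of polynomial depth. If $\mathrm P=\mathrm{NP}$, exact SOCP feasibility is polynomial-time equivalent to testing the sign of an integer given by an arithmetic circuit. For arbitrary real data and a feasible point at which no constraint is at the vertex of its cone, we obtain non-uniform trees of depth polynomial in the dimensions alone.

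**Keywords:** second-order cone programming; constraint qualification; immobile indices; arithmetic complexity.

**AMS Classification:** 90C25; 90C46; 90C60; 68Q25.

## 1. Introduction

Second-order cone programming is the optimization of a linear function subject to affine maps taking values in Lorentz cones [2]. When the constraints admit no strictly feasible point, an optimal solution may have no Karush–Kuhn–Tucker multipliers. This has led to optimality conditions and dual problems that need no constraint qualification (CQ).

Ramana [3] constructed such a dual for semidefinite programming, and Hu [4] recently constructed one for SOCP that uses Lorentz cones only. Kostyukova and Tchemisova [1] proved two CQ-free optimality criteria for SOCP. The first requires the set $I_0$ of *immobile indices*, that is, of the constraints active at every feasible point. The second requires several layers of multipliers. They name the effort of finding these objects as the drawback of their approach. This raises the question studied here: how many operations does it take to find $I_0$ and to decide optimality?

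Interior-point and rescaling methods [5, 6] find an interior point of a conic system in a number of operations proportional to $\log(1/\rho)$, where $\rho$ measures how deep inside the cone a solution can be. Exact questions lead to values of $\rho$ that are doubly exponentially small in the dimension, so these bounds become exponential. Algebraic methods [8, 9] are exponential too. In the other direction, Tarasov and Vyalyi [11] showed that exact conic feasibility is at least as hard as PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive [10].

We show that polynomially many arithmetic operations suffice, provided that a SAT oracle helps to choose them. The results are as follows.

- A strictly feasible homogeneous system with real data is solved at expected cost polynomial in its dimensions and in $\log\log(1/\rho)$, using unit-cost arithmetic and a SAT oracle (Theorem 1).
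- In the same model, for rational data of bit length $\tau$ and with no CQ, feasibility, the set $I_0$, and the optimality of a rational point are determined at expected cost polynomial in the dimensions and in $\log\tau$ (Theorem 2).
- With no oracle, the same bounds hold for the depth of algebraic computation trees. They hold for deterministic unit-cost algorithms if $\mathrm P=\mathrm{NP}$ (Corollary 1).
- For arbitrary real data, and a feasible point at which no constraint is at the vertex of its cone, $I_0$ and optimality are determined by non-uniform trees of depth polynomial in the dimensions alone (Theorem 3).

We do not obtain a polynomial algorithm without the oracle, and arithmetic operations are counted regardless of the length of the operands.

The proof separates the *magnitudes* of the blocks of a solution from their *directions*. The magnitudes have short descriptions, and the oracle proposes them. The directions may need exponentially many digits. The main step shows that, once magnitudes are proposed, a few least-squares problems locate the directions well enough to extract useful information from the proposal.

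Several ideas come from earlier work. Certifying that one coordinate of every solution is relatively small is due to Chubanov [7]. Crossing long uneventful ranges of scales in few steps goes back to Vavasis and Ye [13]. Querying a balanced point of a set of candidates is the method of Chen, Li and Yannakakis [12] for contraction maps.

Section 2 fixes the notation and the model of computation. Section 3 shows how to test proposed magnitudes, and Section 4 solves strictly feasible systems. Section 5 removes the CQ, Section 6 gives two examples, and Section 7 treats real data. Section 8 concludes.

## 2. Problem's statement and basic notions

Consider the problem

$$\textbf{SOCP}:\qquad \max\ b^\top x\quad\text{s.t.}\quad z(i,x):=A_ix+c(i)\in\mathcal{SOC}(i),\ \ i\in I,$$

where $x\in\mathbb R^n$, $m_i\ge1$, and $\mathcal{SOC}(i)=\{(z_0,z_*)\in\mathbb R\times\mathbb R^{m_i}:\|z_*\|\le z_0\}$. Its dual is

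$$\min\ \sum_{i\in I}c(i)^\top y(i)\quad\text{s.t.}\quad\sum_{i\in I}A_i^\top y(i)=-b,\quad y(i)\in\mathcal{SOC}(i),\ \ i\in I.$$

If the primal problem is strictly feasible and bounded, the two optimal values agree and the dual one is attained [2].

Put $m=|I|$ and $N=\sum_i(m_i+1)$, and let $e_0=(1,0,\dots,0)$ in each block. Denote the feasible set by $X$. For $X\neq\emptyset$, the set of immobile indices is

$$I_0=\{i\in I:\ z(i,x)\notin\operatorname{int}\mathcal{SOC}(i)\ \ \forall x\in X\}.$$

**The model.** The data and the constants $0,1$ are stored in real registers. A *real operation* is one of $+,-,\times,\div$ or a sign test. The operations are chosen by a *controller*, a Turing machine that sees only the size parameters and the outcomes of the sign tests.

A *guided algorithm* has a randomized controller with a SAT oracle, and its output is always correct. Its *cost* is the number of real operations plus the number of steps of the controller, an oracle call counting as one step. If the controller is deterministic and only real operations are counted, one gets an *algebraic computation tree* for each input size.

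Subspaces are given by spanning matrices. Bases and orthogonal projectors are found at polynomial cost by elimination. A power $2^k$ with integer $k$ takes $O(\log(|k|+2))$ real operations.

We use two known results.

**Lemma 1** ([14]). *Given a satisfiable Boolean circuit, a uniformly distributed satisfying assignment can be generated in expected polynomial time with a SAT oracle.*

**Lemma 2** ([9, Theorem 14.16] and Cauchy's root bound). *Let $\Phi(s)$ be a first-order formula over the reals with one free variable and $\nu\ge2$ quantified variables in a fixed number of blocks. Suppose its polynomials have fixed degree and integer coefficients of bit length at most $\tau$. Then the truth value of $\Phi$ is constant on $(0,2^{-\theta}]$ and on $[2^\theta,\infty)$, where $\theta=\tau2^{\nu^{O(1)}}$.*

**Coordinates.** In the $i$-th block of $\mathbb R^N$, replace $(z_0,z_1,\dots,z_{m_i})$ by

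$$\alpha_i=z_0+z_1,\qquad u_i=(z_2,\dots,z_{m_i}),\qquad\sigma_i=(z_0-z_1)/2 .$$

From here to the end of Section 4, norms and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean in these coordinates. The product of the cones becomes the self-dual cone

$$K=\{z:\ \alpha_i\ge0,\ \ \sigma_i\ge0,\ \ 2\alpha_i\sigma_i\ge\|u_i\|^2\ \ \forall i\in I\}.$$

The blockwise map $J(\alpha,u,\sigma)=(\sigma,-u,\alpha)$ is orthogonal and preserves $K$. Put $[z,y]=\langle z,Jy\rangle$. For a subspace $M$, let

$$M'=\{y:\ [z,y]=0\ \ \forall z\in M\}.$$

Let $e$ have all blocks equal to $(1,0,1)$. Let $f_j$ be the unit vector of the coordinate $\sigma_j$, and put $f=\sum_jf_j$. Then

$$\|z\|\le\langle e,z\rangle\ \ \text{for }z\in K;\qquad z+\eta e\in K\ \ \text{if }\operatorname{dist}(z,K)\le\eta. \tag{1}$$

The second relation follows from the first by self-duality.

If $\alpha_i(z)>0$, put

$$d_i(z)=\sigma_i-\frac{\|u_i\|^2}{2\alpha_i}.$$

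This function is concave and positively homogeneous, hence superadditive. A vector lies in $\operatorname{int}K$ iff all its $\alpha_i$ and $d_i$ are positive.

The *margin* $\rho(L)$ of a subspace $L$ is the largest radius of a ball contained in $K$ whose center lies in $L$ and has norm at most $1$.

## 3. Testing proposed magnitudes

Call $z\in K$ *aligned* if $\sum_i\sigma_i(z)\le\sum_i\alpha_i(z)$. We first see what a computation of low precision can tell about a subspace.

**Proposition 1.** *There is a number $R=m^{O(1)}$ such that, for any subspace $M\subset\mathbb R^N$, one of the following can be found at polynomial cost without the oracle:*

**(a)** *an index $j$ such that $\alpha_j(z)<\frac14\max_i\alpha_i(z)$ for every nonzero aligned $z\in M\cap K$;*

**(b)** *an index $j$ and a vector $z\in M$ with $d_j(z)\ge1$, and with $\alpha_i(z)>0$, $d_i(z)\ge-\frac1{8m}$ for all $i$;*

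**(c)** *vectors $v\in M$ and $y\in M'$ of norm at most $R$, with $\alpha_i(v)\ge1$, $\alpha_i(y)\ge1$ for all $i$, and $\sum_i|d_i(y)|\le\frac18$.*

**Proof.** Put

$$R_0=17m^2,\qquad\epsilon=\frac1{24mR_0^2},\qquad R=\frac{13m}\epsilon,\qquad\delta=\frac1{96m^2R^2}.$$

We use the convex bodies

$$\mathcal A_j(r)=\{w\in K:\ \alpha_j(w)\ge2,\ \|w\|\le r\},\qquad r\in\{16m,\ 12/\epsilon\},$$

$$\mathcal B_j=2f_j-\tfrac\epsilon2e+\{w\in K:\ \|w\|\le1+6/\delta\}.$$

Each contains an explicit unit ball and lies in a ball of radius $r'=m^{O(1)}$ about the origin.

For such a body $\mathcal Y$, one can compute an *almost nearest point*, meaning a vector $z\in M$ with

$$\operatorname{dist}(z,\mathcal Y)\le\operatorname{dist}(M,\mathcal Y)+\delta.$$

Indeed, let $P$ be the projector onto $M$. By bisection, the controller reads a rational matrix $Q$ with $\|Q-(\mathrm{Id}-P)\|\le\delta/(4r')$. The ellipsoid method [16] gives a rational $w\in\mathcal Y$ that minimizes $\|Qw\|$ to within $\delta/2$. Take $z=Pw$.

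*Step 1.* For each $j$, compute a point $v^j\in M$ almost nearest to $\mathcal A_j(16m)$, and check that

$$v^j+\delta e\in K,\qquad\alpha_j(v^j)\ge2-\delta,\qquad\|v^j\|\le16m+\delta .$$

If the check fails, then $M\cap\mathcal A_j(16m)=\emptyset$, and (a) holds. To see this, take a nonzero aligned $z\in M\cap K$ with $\alpha_j\ge\frac14\max_i\alpha_i$, scaled so that $\alpha_j=2$. By (1), $\|z\|\le2\sum_i\alpha_i\le16m$, so $z$ would lie in $\mathcal A_j(16m)$.

If all checks succeed, then $v=\sum_jv^j$ satisfies

$$\alpha_i(v)\ge1\ \ \forall i,\qquad\|v\|\le R_0,\qquad v+m\delta e\in K .$$

*Step 2.* For each $j$, compute a point $w^j\in M$ almost nearest to $\mathcal B_j$, and check whether $w^j-2f_j+\epsilon e\in K$. Suppose this holds for some $j$.

Every block of $2v+3R_0^2f-e$ has $\alpha\ge1$, $\sigma\ge2R_0^2$ and $\|u\|\le2R_0$, so this vector lies in $K$. For $z=w^j+2\epsilon v$ we get

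$$z-2f_j+\tfrac1{8m}f=(w^j-2f_j+\epsilon e)+\epsilon\,(2v+3R_0^2f-e)\in K,$$

and $\alpha_i(z)\ge\epsilon$ for all $i$. This gives (b).

*Step 3.* In the remaining case $M\cap\mathcal B_j=\emptyset$ for all $j$, because $\delta\le\epsilon/2$. Fix $j$. By separation, there is a unit vector $g\in M'$ with $[g,w]>0$ on $\mathcal B_j$. Put $\Delta=\operatorname{dist}(g,K)$.

The minimum of $[g,w]$ over $w\in K$, $\|w\|\le1$, equals $-\Delta$. By (1), $[g,e]=\langle e,g\rangle\ge1-(1+\sqrt{2m})\Delta$. Hence

$$2\alpha_j(g)>\tfrac\epsilon2[g,e]+(1+6/\delta)\Delta\ \ge\ \tfrac\epsilon2+6\Delta/\delta .$$

Thus $3g/\alpha_j(g)$ has norm at most $12/\epsilon$ and lies within $\delta$ of $K$. Its projection onto $K$ belongs to $\mathcal A_j(12/\epsilon)$. We can therefore compute $y^j\in M'$ within $2\delta$ of $\mathcal A_j(12/\epsilon)$. The sum $y=\sum_jy^j$ satisfies

$$\alpha_i(y)\ge1\ \ \forall i,\qquad\|y\|\le R,\qquad y+2m\delta e\in K .$$

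With $\eta=2m\delta$, every block of $v$ and of $y$ satisfies $\|u\|^2/(2\alpha)\le(1+\eta)(\sigma+\eta)$. So all $d_i(v)$ and $d_i(y)$ are at least $-\eta'$, where $\eta'=2R\eta$. Next,

$$0=[v,y]=\sum_i\Big(\alpha_i(v)d_i(y)+\alpha_i(y)d_i(v)+\frac{\alpha_i(v)\alpha_i(y)}2\Big\|\frac{u_i(v)}{\alpha_i(v)}-\frac{u_i(y)}{\alpha_i(y)}\Big\|^2\Big).$$

This gives $\sum_i\alpha_i(v)\,(d_i(y)+\eta')\le2mR\eta'$. Hence

$$\sum_i|d_i(y)|\le3mR\eta'=12m^2R^2\delta=\tfrac18,$$

and (c) holds. □

In case (c) we shall magnify the cone near a boundary ray in each block. For $t=(t_i)_{i\in I}$ with $t_i\in\mathbb R^{m_i-1}$, and for an integer $k$, define blockwise

$$G_{t,k}(\alpha,u,\sigma)=\Big(\alpha,\ \ 2^k(u-\alpha t_i),\ \ 4^k\big(\sigma-t_i^\top u+\tfrac12\alpha\|t_i\|^2\big)\Big).$$

This map preserves $K$ and every $\alpha_i$. It multiplies every $d_i$, and the form $[\cdot,\cdot]$, by $4^k$. In particular, $(G_{t,k}M)'=G_{t,k}M'$.

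Define also, blockwise,

$$H(\alpha,u,\sigma)=(0,\,u,\,2\sigma),\qquad B_h(\alpha,u,\sigma)=(0,\,\alpha h_i,\,h_i^\top u).$$

Then $\|B_h\|\le\|h\|$ and $B_h^3=0$, and direct calculation gives

$$G_{t,k}=2^{kH}\exp(-B_t),\qquad G_{h,l}\,G_{t,k}=G_{t+2^{-k}h,\ k+l},\qquad G_{h,0}^{-1}\,H\,G_{h,0}=H-B_h. \tag{2}$$

For a linear map $W$ and a subspace $M$ with projector $P$, put

$$\omega(W,M)=\|(\mathrm{Id}-P)WP\|_F .$$

This measures how far $M$ is from being invariant under $W$. For $z\in M$ and invertible $G$,

$$\operatorname{dist}(Wz,M)\le\omega(W,M)\|z\|,\qquad\operatorname{dist}(W^2z,M)\le2\|W\|\,\omega(W,M)\|z\|, \tag{3}$$

$$\omega(GWG^{-1},GM)\le\|G\|\,\|G^{-1}\|\,\omega(W,M). \tag{4}$$

The second bound in (3) follows by splitting $Wz$ into its components in $M$ and $M^\perp$. For (4), let $\tilde P$ be the projector onto $GM$, and use $(\mathrm{Id}-\tilde P)GP=0$ and $G^{-1}\tilde P=PG^{-1}\tilde P$.

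The next proposition says that a magnified subspace is almost invariant under $H$, except near a few scales. It uses a second-derivative formula familiar from the theory of Kempf and Ness [17].

**Proposition 2.** *For every subspace $M\subset\mathbb R^N$ there is a nonempty set $\Sigma\subset\mathbb R$ of at most $N+1$ points such that*

$$\omega(H,\,2^{sH}M)\le N^2\,2^{-\operatorname{dist}(s,\Sigma)}\qquad\forall s\in\mathbb R .$$

**Proof.** We may assume $M\ne\{0\}$. Let the columns of $W$ be a basis of $M$. The matrix $H$ is diagonal, with nonnegative integer entries and trace $N$. By the Cauchy–Binet formula,

$$\varphi(s):=\det(W^\top4^{sH}W)=\sum_{k=0}^Nc_k4^{sk},\qquad c_k\ge0 .$$

Let $P$ be the projector onto $2^{sH}M$. Differentiating the determinant gives

$$\frac{(\ln\varphi)''(s)}{(\ln4)^2}=\operatorname{tr}(PH^2)-\operatorname{tr}(PHPH)=\omega(H,2^{sH}M)^2 .$$

Differentiating the sum shows that the same quantity is the variance of $k$ under the probabilities $c_k4^{sk}/\varphi(s)$.

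Let $\Sigma$ consist of $0$ and the breakpoints of the convex function $s\mapsto\max_{k:\,c_k>0}(\log_4c_k+sk)$. Put $r=\operatorname{dist}(s,\Sigma)$. A single index $k_0$ attains the maximum throughout $[s-r,s+r]$. Hence $c_k4^{sk}\le4^{-r}c_{k_0}4^{sk_0}$ for $k\ne k_0$, and the variance is at most $N^34^{-r}$. □

Let $T\ge2$ be a power of two, and let $\mathcal G=\{0,\dots,T\}^I$. Call $z^*\in L$ a *$T$-target* if

$$4^{-T}\le\alpha_i(z^*)\le1,\qquad4^{-T}\le d_i(z^*)\le\sigma_i(z^*)\le1\qquad\forall i\in I .$$

A $T$-target exists whenever $\rho(L)\ge4^{-T}$. Its *profile* is the point $\zeta\in\mathcal G$ with $\zeta_i=T+\lfloor\log_4\alpha_i(z^*)\rfloor$. For $p\in\mathbb Z^I$ and $j\in I$, define the *sector*

$$S_j(p)=\{\zeta\in\mathbb Z^I:\ \zeta_j-p_j\ge\zeta_i-p_i\ \ \forall i\in I\}.$$

The following proposition is the main step of the paper.

**Proposition 3.** *Given a subspace $L\subset\mathbb R^N$ and $p,q\in\mathcal G$, one of the following can be found without the oracle, at cost polynomial in the dimensions and in $\log T$:*

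**(A)** *an index $j$ such that no $T$-target of $L$ has its profile in $S_j(p)$;*

**(B)** *an index $j$ and a vector $z\in L$ such that*

$$d_j(z)\ge4^{-q_j};\qquad\alpha_i(z)>0,\quad d_i(z)\ge-\frac{4^{-q_i}}{8m}\quad\forall i\in I. \tag{5}$$

**Proof.** Let $D$ act on block $i$ by

$$D(\alpha,u,\sigma)=(4^{-p_i}\alpha,\ 2^{q_i-p_i}u,\ 4^{q_i}\sigma).$$

It preserves $K$ and multiplies $d_i$ by $4^{q_i}$. We maintain a vector $t$ and an integer level $k$ with the property

$$G_{t,k}Dz^*\ \text{ is aligned for every $T$-target }z^*. \tag{6}$$

Start with $t=0$ and $k=-3T$. Then $\sigma_i\le4^{-2T}\le\alpha_i$ for $G_{t,k}Dz^*$, so (6) holds.

*Iteration.* The vector $G_{t,k}Dz^*$ has $\alpha_i\le1$ and $\sigma_i\ge d_i\ge4^{k-T}$. So if $k>T$, property (6) shows that no target exists, and we return (A) with any $j$.

Otherwise, apply Proposition 1 to $M=G_{t,k}DL$.

In case (a), return (A). Indeed, for a target with profile in $S_j(p)$, the aligned vector $G_{t,k}Dz^*$ would have $\alpha_j\ge\frac14\max_i\alpha_i$.

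In case (b), return $4^k(G_{t,k}D)^{-1}z$, which satisfies (5).

In case (c), let $a$ have the blocks $(\alpha_i(y),0,0)$. Solve the linear least-squares problem

$$\min_h\ \omega(H-B_h,\,M'). \tag{7}$$

Choose the largest $l\in\{1,2,4,\dots,T\}$ such that

$$\operatorname{dist}(a,\ G_{h,l}M')\le\tfrac12 . \tag{8}$$

If there is none, take instead $h_i=u_i(y)/\alpha_i(y)$ and $l=1$. Then $G_{h,1}y$ has the blocks $(\alpha_i(y),0,4d_i(y))$, so (8) holds in this case too. Replace $(t,k)$ by $(t+2^{-k}h,\ k+l)$, and repeat the iteration.

*Property (6) is preserved.* By (2), the new subspace is $G_{h,l}M$. For $z\in G_{h,l}M\cap K$, relations (8) and (1) give

$$\sum_i\sigma_i(z)\le[z,a]\le\tfrac12\|z\|\le\tfrac12\sum_i\big(\alpha_i(z)+\sigma_i(z)\big).$$

So every such $z$ is aligned.

*The corrections are bounded.* For any $h$, the vector $B_h^2y$ has the blocks $(0,0,\alpha_i(y)\|h_i\|^2)$. Since $[v,\cdot]$ vanishes on $M'$, relation (3) yields

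$$\|h\|^2\le[v,B_h^2y]\le2R^2\,\|h\|\,\omega(B_h,M').$$

Hence (7) has a unique solution. By the orthogonality property of least squares, it satisfies $\omega(B_h,M')\le\omega(H,M')\le2N$. The alternative choice of $h$ has norm at most $R$. So in every iteration

$$\|h\|\le\Lambda:=4NR^2 .$$

*The number of iterations.* The procedure is finite, since $k$ increases. Let $t^*$ be the last value of $t$. Let $\Sigma$ be the set given by Proposition 2 for the subspace $G_{t^*,0}(DL)'$. These objects are used only in the analysis.

Consider an iteration that reaches case (c) at $(t,k)$. Put $r=\operatorname{dist}(k,\Sigma)$ and $h^*=2^k(t^*-t)$. The levels increase by at least one each time, so $\|h^*\|\le2\Lambda$. By (2) and Proposition 2,

$$\omega(H,\ G_{h^*,0}M')\le N^22^{-r}.$$

For vectors of norm at most $2\Lambda$, the maps $G_{\cdot,0}$ and their inverses have norm at most $C=1+2\Lambda+2\Lambda^2$. So (2) and (4) give, for the solution $h$ of (7),

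$$\omega(H,G_{h,0}M')\le C^2\omega(H-B_h,M')\le C^2\omega(H-B_{h^*},M')\le C^4N^22^{-r}.$$

Now $a=(\mathrm{Id}-\frac32H+\frac12H^2)\,G_{h,0}y$. By (3), $a$ lies within $4C^5RN^22^{-r}$ of $G_{h,0}M'$. The map $2^{lH}$ fixes $a$ and has norm $4^l$. Hence there is a number $c=O(\log N)$ such that (8) holds whenever $1\le l\le(r-c)/2$. Consequently,

$$l\ge\min\{T,\ r/8\}\qquad\text{if }r\ge2c+4 .$$

The levels at which case (c) occurs are distinct integers in $[-3T,T]$. We count them in three groups.

- At most $O(Nc)$ of them have $r<2c+4$.
- At most five of the others have $r\ge8T$, since then $l=T$.
- The rest fall into $O(\log T)$ classes $2^\beta\le r<2^{\beta+1}$ with integer $\beta$. The levels in one class are at least $2^{\beta-3}$ apart and lie within $2^{\beta+1}$ of $\Sigma$. So each class has $O(N)$ members.

There are thus $O(N\log(NT))$ iterations, each of polynomial cost. □

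## 4. Strictly feasible systems

Call $p\in\mathcal G$ *balanced* for a nonempty set $U\subset\mathcal G$ if every sector $S_j(p)$ contains at least $|U|/(2m)$ points of $U$. The next proposition is a version for sectors of the balanced points of [12].

**Proposition 4.** *For every nonempty multiset $U$ of points of $\mathcal G$, there is $p\in\mathcal G$ with $|U\cap S_j(p)|\ge|U|/m$ for all $j$. If $U$ is a nonempty set given by a Boolean circuit, a point that is balanced with probability at least $3/4$ can be found in expected polynomial time with a SAT oracle.*

**Proof.** The function

$$\Psi(p)=\sum_{\zeta\in U}\max_i(\zeta_i-p_i)+\frac{|U|}m\sum_ip_i$$

is nonnegative on $\mathbb Z^I$ and takes values in $\frac1m\mathbb Z$. So it has a minimizer $p$. Decreasing $p_j$ by one changes $\Psi$ by $|U\cap S_j(p)|-|U|/m$, which must be nonnegative.

Every sector of $p$ therefore meets $\mathcal G$, and so $p_j-p_i\le T$ for all $i,j$. Subtracting $\min_ip_i$ from all coordinates leaves the sectors unchanged and puts $p$ in $\mathcal G$.

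For the second statement, draw $s$ independent uniform points of $U$ by Lemma 1. Use the oracle to find $p$ as in the first statement for this sample. By Chernoff's bound, a fixed sector holding less than a fraction $1/(2m)$ of $U$ receives at least $s/m$ sample points with probability at most $\exp(-s/(6m))$. There are at most $m(T+1)^m$ sectors, so $s=O(m^2\log T)$ suffices. □

**Theorem 1.** *There is a guided algorithm which, given a real $N\times n$ matrix whose range $L$ meets $\operatorname{int}K$, computes a point of $L\cap\operatorname{int}K$. Its expected cost is polynomial in $N$, $n$ and $\log\log(4/\rho(L))$.*

**Proof.** Let $T$ run through the powers of two with $T\ge\log_2(4m)$. For each $T$, put

$$\lambda=2^{-T},\qquad Fz=z-\lambda\langle e,z\rangle e,\qquad\tilde L=FL .$$

We have $\|F\|\le1$ and $\|F-\mathrm{Id}\|=2m\lambda$. Hence $\rho(\tilde L)\ge\rho(L)-2m\lambda$. In particular, $\tilde L$ has a $T$-target as soon as $T\ge\log_2(4m/\rho(L))$.

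For fixed $T$, start with $U=V=\mathcal G$. Both sets are stored as lists of deleted sectors.

*Iteration.* Ask the oracle whether $U$ or $V$ is empty. If $V=\emptyset$, go to the Final Step. If $U=\emptyset$, pass to the next $T$.

Otherwise, choose $p$ for $U$ and $q$ for $V$ by Proposition 4, and apply Proposition 3 to $\tilde L$.

- In case (A), delete $S_j(p)$ from $U$.
- In case (B), delete $S_j(q)$ from $V$ and record the triple $(q,j,z)$.

With probability at least $1/2$, both points are balanced. The product $|U||V|$ is then multiplied by at most $1-1/(2m)$. So the expected number of iterations is $O(m^2\log T)$.

The profile of a target is never deleted from $U$. The Final Step is therefore reached no later than the first $T\ge\log_2(4m/\rho(L))$.

*Final Step.* The recorded sectors cover $\mathcal G$. We claim that there is $\xi\in\{-1,\dots,T\}^I$ with $\min_i\xi_i=-1$ such that, for each $j$ with $\xi_j<T$, some recorded triple $(q^j,j,z^j)$ satisfies

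$$\xi_j+1-q_j^j\ \ge\ \xi_i-q_i^j\qquad\forall i\in I. \tag{9}$$

To prove the claim, start from $\xi=(T,\dots,T)$. While $\xi\in\mathcal G$, take a recorded sector $S_j(q)$ that contains $\xi$, and decrease $\xi_j$ by one. When this ends, take for each $j$ the last triple used to decrease $\xi_j$. The coordinates never increase, so (9) holds. This is the usual argument for the tropical Farkas lemma, cf. [18].

The process just described may be long, but its outcome is short and easy to check. So the oracle finds such a $\xi$ and the corresponding triples. Put

$$w=\sum_{j:\ \xi_j<T}4^{\,q_j^j-\xi_j}\,z^j\ \in\tilde L .$$

All $\alpha_i(w)$ are positive. By (5) and (9), the $j$-th term has $d_j\ge4^{-\xi_j}$, and $d_i\ge-4^{-\xi_i}/(2m)$ for every $i$. By superadditivity,

$$d_i(w)\ge\tfrac12\,4^{-\xi_i}\ \ \text{if }\xi_i<T,\qquad d_i(w)\ge-4^{-T}\ \ \text{if }\xi_i=T .$$

Some $\xi_i$ equals $-1$, so $\langle e,w\rangle\ge\sum_id_i(w)\ge2-m4^{-T}\ge1$. Return

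$$F^{-1}w=w+\frac{\lambda\langle e,w\rangle}{1-2m\lambda}\,e\ \in L .$$

The coefficient of $e$ exceeds $4^{-T}$. Hence all $\alpha_i$ and $d_i$ of this vector are positive.

The number of values of $T$ tried, and the logarithm of the last one, are $O(\log\log(4m/\rho(L)))$. This gives the bound on the cost. □

## 5. Optimality tests without constraint qualifications

We return to the original coordinates. The bound $\tau$ and the parameter $\kappa$ below are given to the controller.

**Theorem 2.** *Let the data of* (**SOCP**) *be rational, with numerators and denominators of bit length at most $\tau$. No CQ is assumed. Guided algorithms of expected cost polynomial in $N$, $n$ and $\log\tau$ perform the following tasks:*

*(i) decide whether $X\ne\emptyset$;*

*(ii) find $I_0$, if $X\ne\emptyset$;*

*(iii) decide whether a given rational point $x^0\in X$, with entries of bit length at most $\tau$, is optimal.*

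*If the problem has an optimal solution, then for any $\kappa\in\mathbb N$ a guided algorithm of expected cost polynomial in $N$, $n$, $\log\tau$ and $\kappa$ can also*

*(iv) compute a point within distance $2^{-2^\kappa}$ of the optimal set.*

**Proof.** Below, "large enough" and "small enough" refer to the thresholds of Lemma 2. Each formula involved has polynomially many variables, fixed degree and at most three quantifier blocks.

Such numbers are produced by $\log\tau+(N+n)^{O(1)}$ squarings. Adding one of them to the data increases the logarithm of the bit length by a polynomial amount. We do this a bounded number of times in succession.

*Step 1: approximate solutions.* Let $r\ge1$ and $s\in(0,1)$ be rational, and put $X_r=\{x\in X:\|x\|\le r\}$. Call $x$ an *$s$-solution* if

$$\|x\|\le r,\qquad z(i,x)+se_0\in\mathcal{SOC}(i)\ \ \forall i\in I,\qquad b^\top x\ge b^\top x'-s\ \ \forall x'\in X_r .$$

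Take an integer $\Gamma\ge(2\|b\|r+1)/s$, obtained by squaring, and consider the problem

$$\max\ b^\top x-\Gamma\mu\quad\text{s.t.}\quad z(i,x)+\mu e_0\in\mathcal{SOC}(i)\ \ \forall i\in I,\quad\mu\ge0,\quad\|x\|\le r. \tag{10}$$

The last two constraints say that $(\mu,0)$ and $(r,x)$ lie in Lorentz cones.

Problem (10) is strictly feasible, and so is its dual. For the latter, give the first $m+1$ constraints the multiplier $\frac\Gamma{m+1}e_0$. The dual equations then determine all but the leading coordinate of the last multiplier, and that coordinate can be taken large. Hence there are strictly feasible primal-dual pairs with arbitrarily small gap.

Let $(\hat A,\hat b,\hat c)$ be the data of (10). Let $L$ be the subspace of all vectors

$$\big(\hat A\hat x+x_0\hat c,\ \ y,\ \ (x_0,0),\ \ (x_0/\Gamma-\hat c^\top y+\hat b^\top\hat x,\ 0)\big)\qquad\text{with }\hat A^\top y=-x_0\hat b .$$

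It meets the interior of the corresponding product of Lorentz cones. Apply Lemma 2 to the statement that $\rho(L)$ is at least a given number. It shows that $\log\log(4/\rho(L))$ is polynomially bounded.

So Theorem 1, followed by division by $x_0$, gives a feasible point $(x,\mu)$ of (10) whose value is within $1/\Gamma$ of the optimum.

If $X_r\ne\emptyset$, then $b^\top x-\Gamma\mu\ge b^\top x'-1/\Gamma$ for all $x'\in X_r$. In that case $\mu\le s$, and $x$ is an $s$-solution.

*Step 2: the bounded problem.* Fix $r$ and a rational accuracy $\varepsilon>0$. By compactness, the following hold for all sufficiently small $s$.

- If $X_r=\emptyset$, there is no $s$-solution.
- If $X_r\ne\emptyset$, every $s$-solution is within $\varepsilon$ of a maximizer of $b^\top x$ on $X_r$.

These are first-order statements about $s$, so we can take $s$ small enough for them. Then $X_r\ne\emptyset$ iff Step 1 returns $\mu\le s$. In that case we also obtain a maximizer to within $\varepsilon$.

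*Step 3: the original problem.* For (i), take $r$ large enough for the formula "$X_r\ne\emptyset$", and apply Step 2.

For (iv), take $r$ large enough for the formula "$X_r$ contains an optimal solution of (**SOCP**)". Apply Step 2 with $\varepsilon=2^{-2^\kappa}$.

Next, given a rational $\beta$, we decide whether some $x\in X$ has $b^\top x>\beta$. Take $r$ large enough that such a point, if there is one, can be found in $X_r$. If $X_r=\emptyset$, the answer is no.

Otherwise, take $s'$ small enough for the formula "some $x\in X_r$ has $b^\top x\ge\beta+s'$". The maximum of $b^\top x$ on $X_r$ is then either at most $\beta$ or at least $\beta+s'$. Step 2, with $\|b\|\varepsilon\le s'/3$, distinguishes the two cases.

Taking $\beta=b^\top x^0$ proves (iii). Finally, $i\notin I_0$ iff there are $x\in X$ and $\mu>0$ with $z(i,x)-\mu e_0\in\mathcal{SOC}(i)$. This is a question of the same type, which proves (ii). □

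**Corollary 1.**

1. *For fixed dimensions, $\tau$ and $\kappa$, the tasks of Theorem 2 are performed by algebraic computation trees of depth polynomial in $N$, $n$, $\log\tau$ and $\kappa$. The same holds for Theorem 1 on inputs with $\rho(L)\ge2^{-\tau}$.*
2. *If $\mathrm P=\mathrm{NP}$, Theorems 1 and 2 hold with a deterministic controller and no oracle.*
3. *Tasks (i)–(iii) are solved without error, in expected polynomial time, by a randomized Turing machine with oracles for SAT and PosSLP. This remains true when the numerators and denominators of the input are given by arithmetic circuits.*

**Proof.** For the first statement, let the controller choose $p$ and $q$ by exhaustive search, using the first part of Proposition 4. Then every iteration in Theorem 1 uses balanced points, and the number of real operations is polynomial in the worst case.

For the second, recall that the number of satisfying assignments of a circuit can be estimated to within $10\%$ in the polynomial hierarchy [15]. If $\mathrm P=\mathrm{NP}$, this takes polynomial time. So does the search for a point whose estimated sector fractions are all at least $3/(4m)$. Such a point exists by Proposition 4, and it is balanced.

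For the third, store each register as a pair of division-free circuits, for its numerator and denominator, as in [10]. Each sign test becomes a bounded number of PosSLP queries. An input circuit of size $s$ gives $\log\tau=O(s)$. □

### 5.1. A short discussion

The oracle is used only for questions about sectors in the grid $\mathcal G$. These involve integers of $O(\log T)$ bits, and never the long numbers held in the registers. All conic computation takes place in Proposition 3, which is deterministic and uses no oracle.

For trees, the logarithmic dependence on $\tau$ is the point. A tree of depth polynomial in $\tau$ could simply read all the bits of the data. The trees of Corollary 1 are exponentially shorter in this parameter.

Mean payoff games reduce to linear programs whose coefficients are given by short arithmetic circuits [19]. Removing the oracle from Theorem 2 would therefore also solve these games in expected polynomial time with unit-cost arithmetic.

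The proof uses the fact that a Lorentz block has just two magnitudes, $\alpha_i$ and $d_i$, one for each of the sets $U$ and $V$. It does not cover semidefinite blocks of order three or more.

## 6. Examples

**Example 1.** Let $n=1$, and take the two constraints

$$(3,1,2x)\in\mathcal{SOC}(1),\qquad(x,1,1)\in\mathcal{SOC}(2).$$

They say that $x^2\le2$ and $x\ge\sqrt2$. Thus $X=\{\sqrt2\}$ and $I_0=\{1,2\}$. No sequence of real operations produces a feasible point, so task (iv) has to be approximate.

Moreover, $|\sqrt2-a/a'|\ge1/(4a'^2)$ for integers $a$ and $a'\ge1$. A number computed from these data in $s$ operations has bit length $2^{O(s)}$. So accuracy $2^{-2^\kappa}$ requires $\Omega(\kappa)$ operations, and the dependence on $\kappa$ in Theorem 2 is optimal up to a polynomial.

**Example 2.** We recall the construction of Tarasov and Vyalyi [11], in a form that uses Lorentz cones only. Let an integer $w$ be given by a circuit. Using the identities

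$$ab=\tfrac12\big((a+b)^2-a^2-b^2\big),\qquad(a-b)^2=(2a^2+2b^2)-(a+b)^2,$$

one writes $w=w_+-w_-$. Here $w_+$ and $w_-$ are computed from $0$ and $1$ by linearly many additions, squarings and halvings.

Replace every assignment in these two circuits by the inequality "$\ge$". Then $w_+$ and $w_-$ are the attained minima of two strictly feasible second-order cone problems. Hence $w\le0$ iff some feasible value of the first problem is at most some feasible value of the dual of the second. This is an instance of task (i).

So PosSLP reduces to exact SOCP feasibility. By Corollary 1, the two problems are polynomial-time Turing equivalent if $\mathrm P=\mathrm{NP}$. They are also equivalent, under randomized Turing reductions, if PosSLP is NP-hard.

## 7. Optimality tests for real data

If no constraint is at the vertex of its cone, the dependence on the data can be removed from the depth of the trees. In this section we count real operations only. We claim no bound on the work of the controller.

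We begin with linear inequalities. The proof combines the halving method of exact learning [20] with the inductive proof of the Farkas lemma (see [23]). Related non-uniform bounds are those of Meyer auf der Heide [21], for linear decision trees, and of Grigoriev [22], who counts branchings but not arithmetic operations.

**Proposition 5.** *For all $r$ and $n$, there is an algebraic computation tree of depth polynomial in $r$ and $n$ for the following problem. Given a real $(r+1)\times n$ matrix with range $M$, decide whether $M$ contains a vector $w=(w_0,\dots,w_r)\ge0$ with $w_0>0$.*

**Proof.** For every $\mathcal J\subset\{1,\dots,r\}$, exactly one of the following exists:

- a *primal* vector $w\in M$ with $w_0=1$ and $w_i=0$ for $i\in\mathcal J$;
- a *dual* vector $y\in M^\perp$ with $y_0=1$ and $y_i=0$ for $i\in\{1,\dots,r\}\setminus\mathcal J$.

The *query* $\mathcal J$ finds such a vector by a fixed elimination procedure. Its *answer* is the type of the vector and the signs of its coordinates. A query takes at most $s=(r+n)^{O(1)}$ operations.

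An answer with no negative sign settles the problem. The result is yes if the answer is primal, and no if it is dual.

Each matrix determines a table of answers to all $2^r$ queries. The table depends only on the signs of $2^{O(r+s)}$ polynomials of degree at most $2^s$ in the $(r+1)n$ entries. By [24], $\ell$ polynomials of degree at most $d$ in $\nu$ variables have at most $(O(\ell d))^\nu$ sign patterns. So there are at most $2^{(r+n)^{O(1)}}$ tables.

Keep the set of tables that agree with the answers received so far. For each $\mathcal J$, let $\chi(\mathcal J)$ be a most frequent answer among these tables.

Call a primal answer and a dual answer *contradictory* if the products of their signs are nonnegative in all positions. No table contains such a pair, since the vectors are orthogonal and $w_0y_0=1$. We claim that $\chi$ contains either a contradictory pair or an answer with no negative sign.

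Suppose there is no contradictory pair. We prove the following by induction on $k$: for every $\mathcal J\subset\{k+1,\dots,r\}$, there is a query $\mathcal J'$ with $\mathcal J'\cap\{k+1,\dots,r\}=\mathcal J$ such that $\chi(\mathcal J')$ is nonnegative in positions $1,\dots,k$.

The case $k=0$ is trivial. For $k\ge1$, apply the hypothesis for $k-1$ to $\mathcal J\cup\{k\}$ and to $\mathcal J$, obtaining queries $\mathcal J_1$ and $\mathcal J_2$. If either answer is nonnegative in position $k$, we are done.

Otherwise both are negative there, so $\chi(\mathcal J_1)$ is dual and $\chi(\mathcal J_2)$ is primal. In each position $i>k$ one of them vanishes. They are therefore contradictory, which was excluded. The case $k=r$ proves the claim.

Now ask the one or two queries provided by the claim. If the true answers agree with $\chi$, we have an answer with no negative sign, and the problem is settled. If not, at least half of the remaining tables are discarded. This can happen only polynomially many times. □

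Proposition 5 is a non-uniform statement. It does not give the uniform algorithm asked for in Smale's ninth problem [26].

**Theorem 3.** *For fixed dimensions, there is an algebraic computation tree of depth polynomial in $N$ and $n$ with the following property. Given arbitrary real data of* (**SOCP**) *and a point $x^0\in X$ with $z(i,x^0)\ne0$ for all $i\in I$, it finds $I_0$ and decides whether $x^0$ is optimal.*

**Proof.** We reduce both tasks to linear inequalities, following the scheme of Abrams and Kerzner [25]. Let $I_a$ be the set of constraints active at $x^0$. For $i\in I_a$, put

$$z_i=z(i,x^0),\qquad g_i(h)=[z_i,A_ih],\qquad\text{where }[z,w]=z_0w_0-z_*^\top w_* .$$

We have $[z_i+sw,\,z_i+sw]=2s[z_i,w]+s^2[w,w]$. If $[z_i,w]=0$, then $[w,w]\le0$, with equality only for $w\in\mathbb Rz_i$.

Hence constraint $i$ holds at $x^0+sh$ for all small $s>0$ iff $g_i(h)>0$ or $A_ih\in\mathbb Rz_i$. In the first case it holds strictly.

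For $\mathcal J\subset I_a$, consider the polyhedral cone

$$C_{\mathcal J}=\{h:\ g_i(h)\ge0\ \ \forall i\in I_a;\ \ A_ih\in\mathbb Rz_i\ \ \forall i\in\mathcal J\}.$$

Start with $\mathcal J=\emptyset$. Replace $\mathcal J$ by the set of all $i\in I_a$ for which $g_i$ vanishes on $C_{\mathcal J}$, and repeat until the set stops growing. By the previous paragraph, the inclusion $X-x^0\subset C_{\mathcal J}$ is preserved. So $\mathcal J\subset I_0$ throughout.

At the end, some $\bar h\in C_{\mathcal J}$ has $g_i(\bar h)>0$ for all $i\in I_a\setminus\mathcal J$. Let $h\in C_{\mathcal J}$ and $\eta>0$. For small $s>0$, the point $x^0+s(h+\eta\bar h)$ is feasible, and it satisfies all constraints outside $\mathcal J$ strictly.

Therefore $\mathcal J=I_0$, and $x^0$ is optimal iff $b^\top h\le0$ on $C_{\mathcal J}$.

The procedure asks at most $m(m+1)+1$ times whether a linear form is positive somewhere on a polyhedral cone. Each such question is answered by Proposition 5. □

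## 8. Conclusions

For second-order cone problems with rational data, the failure of constraint qualifications does not force more than polynomially many arithmetic operations. With a SAT oracle choosing the operations, feasibility, the immobile indices and the optimality of a rational point are determined at expected cost polynomial in the dimensions and in the logarithm of the bit length. For real data, and points at which no constraint is at a vertex, non-uniform trees of depth polynomial in the dimensions suffice.

Two questions are not settled here. The first is whether the search over sectors in Section 4 can be done in polynomial time without an oracle. The second is whether an analogue of Proposition 3 holds for semidefinite constraints.

## References

[1] Kostyukova, O., & Tchemisova, T. (2024). Exploring constraint qualification-free optimality conditions for linear second-order cone programming. *An International Journal of Optimization and Control: Theories & Applications*, 14(3), 168–182.

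[2] Alizadeh, F., & Goldfarb, D. (2003). Second-order cone programming. *Mathematical Programming*, 95, 3–51.

[3] Ramana, M. V. (1997). An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming*, 77, 129–162.

[4] Hu, H. (2026). An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757.

[5] Renegar, J. (1995). Linear programming, complexity theory and elementary functional analysis. *Mathematical Programming*, 70, 279–351.

[6] Kitahara, T., & Tsuchiya, T. (2018). An extension of Chubanov's polynomial-time linear programming algorithm to second-order cone programming. *Optimization Methods and Software*, 33, 1–25.

[7] Chubanov, S. (2015). A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153, 687–713.

[8] Porkolab, L., & Khachiyan, L. (1997). On the complexity of semidefinite programs. *Journal of Global Optimization*, 10, 351–365.

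[9] Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

[10] Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., & Miltersen, P. B. (2009). On the complexity of numerical analysis. *SIAM Journal on Computing*, 38, 1987–2006.

[11] Tarasov, S. P., & Vyalyi, M. N. (2008). Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156, 2070–2078.

[12] Chen, X., Li, Y., & Yannakakis, M. (2024). Computing a fixed point of contraction maps in polynomial queries. *Proceedings of STOC 2024*.

[13] Vavasis, S. A., & Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 79–120.

[14] Bellare, M., Goldreich, O., & Petrank, E. (2000). Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163, 510–526.

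[15] Stockmeyer, L. (1983). The complexity of approximate counting. *Proceedings of STOC 1983*, 118–126.

[16] Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

[17] Kempf, G., & Ness, L. (1979). The length of vectors in representation spaces. *Lecture Notes in Mathematics*, 732, 233–243.

[18] Allamigeon, X., Gaubert, S., & Katz, R. D. (2011). Tropical polar cones, hypergraph transversals, and mean payoff games. *Linear Algebra and Its Applications*, 435, 1549–1574.

[19] Schewe, S. (2009). From parity and payoff games to linear programming. *Proceedings of MFCS 2009*, 675–686.

[20] Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *Proceedings of COLT 1995*, 108–117.

[21] Meyer auf der Heide, F. (1984). A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *Journal of the ACM*, 31, 668–676.

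[22] Grigoriev, D. (2000). Topological complexity of the range searching. *Journal of Complexity*, 16, 50–53.

[23] Klafszky, E., & Terlaky, T. (1991). The role of pivoting in proving some fundamental theorems of linear algebra. *Linear Algebra and Its Applications*, 151, 97–118.

[24] Pollack, R., & Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316, 573–577.

[25] Abrams, R. A., & Kerzner, L. (1978). A simplified test for optimality. *Journal of Optimization Theory and Applications*, 25, 161–170.

[26] Smale, S. (1998). Mathematical problems for the next century. *The Mathematical Intelligencer*, 20(2), 7–15.
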